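# Limits of Direct Pattern Sampling: Cell-Probe Lower Bounds for Read-Only Samplers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-step procedures of Boley, Lucchese, Paurat, and Gärtner sample itemsets by the $c$-th power of frequency from a table of all $c$-tuples of the $m$ data records. We prove unconditional lower bounds for arbitrary samplers that generate independent patterns from a read-only memory of $S$ cells with $t$ probes per pattern.

The main result is a dichotomy for all polynomially bounded functions of the support count. It holds for vanishing sampling error and $n\ge\log^3m$ items, with $n$ and the cell size at most $m^{o(1)}$. If the function is a nonnegative combination of binomial coefficients of degree $d$, then $S^t\ge m^{d-o(1)}$, which the two-step table attains. For every other function $S^t\ge2^{\Omega(n)}$, which a table of all patterns attains.

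We also show that exact sampling by squared frequency with a constant worst-case number of probes, into cells of polylogarithmic size, needs $m^{1+\Omega(1)}$ memory already for $O(\log m)$ items. In the same setting, discriminativity needs only near-linear memory.

## 1. INTRODUCTION

This paper studies how far direct pattern sampling can be improved. Boley et al. [2] sample itemsets by first drawing a base object from a precomputed table and then drawing a subset of it. With the alias method [16], each pattern costs one table access. The table has $m$ entries for frequency and area, about $m^2$ for squared frequency and discriminativity, and $m^c$ for the $c$-th power of frequency.

Two questions arise: can a different data structure avoid these large tables, and which further measures admit samplers of this kind? Consider $m$ records over $n$ items, and a sampler that makes $t$ probes per pattern into $S$ read-only cells of $w$ bits. Call a function $\varphi$ of the support count a *tuple measure of degree $d$* if

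$$\varphi(s)=\sum_{j=0}^d a_j\binom sj\qquad\text{with all }a_j\ge0\text{ and }a_d>0 .$$

Such measures can be sampled by intersecting at most $d$ records. For integer $c\ge1$, the power $s^c$ is one of degree $c$. We prove the following.

- **The tuple table is optimal for one probe.** A tuple measure of degree $d$ requires $S^t\ge m^{d-o(1)}$. This holds for expected probe counts, error $o(1)$, $n\ge\log^3m$, and $nw=m^{o(1)}$.
- **No other function of the support behaves similarly.** Every other polynomially bounded $\varphi$ requires $S^t\ge2^{\Omega(n)}$. This holds for expected probe counts, a small constant error, $n\ge\log^3m$, and $nw\le m^{1/4}$. Examples are $\sqrt s$, $s^{3/2}$, $\log(1+s)$, and the uniform distribution on the patterns that occur in the data.
- **Constantly many probes cannot make squared frequency linear.** It requires $Sw\ge m^{1+\Omega(1/t)}/\log^3m$ already for $n=5\log m$. This holds for $t\le\log m$ probes in the worst case, error at most $m^{-1/10}$, and $\log m\le w\le m^{1/8000}$. If the pattern size is prescribed, it also holds for expected probe counts and a small constant error.

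We first discuss the scope of these bounds and earlier work. Then we fix the model (Sec. 2), prove the lower bounds (Sec. 3), compare them with upper bounds (Sec. 4), and summarize (Sec. 5).

### 1.1 Read-Only Sampling

Our model describes repeated pattern sampling: after one preprocessing phase, a user may request any number of independent patterns. Preprocessing may encode the data in any way. Computation and randomness are free, so no complexity assumption is involved. Since the memory has to be written, a memory bound is also a bound on preprocessing time.

The bounds count memory accesses. They do not exclude $O(n)$ elementary steps per pattern with small memory. Nor do they cover algorithms that keep changing their memory, or that produce only a number of patterns fixed in advance.

### 1.2 Related Work

Boley, Moens, and Gärtner [3] remove the tuple table by coupling from the past. Their samplers use linear space but no longer make a bounded number of accesses per pattern. Our results show that some such concession is necessary. Size constraints in two-step sampling are studied by Diop et al. [7].

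Earlier lower bounds concern other tasks. Bringmann and Larsen [5] study the redundancy needed to sample from an explicit list of weights. Afshani and Phillips [1] give a conditional bound for exact worst-case range sampling in an algebraic model. In the cell-probe sampling bounds of Viola [15], the distribution is fixed and the probes read random input. Liberty et al. [10] bound the size of itemset frequency sketches, which never need to exceed the data. We know of no earlier superlinear memory bound for general read-only pattern samplers.

Technically closest are the bounds of Pătraşcu [13] for partial match and of Panigrahy, Talwar, and Wieder [12] for near neighbor search. They have the forms $2^{\Omega(n/t)}$ and $m^{1+\Omega(1/t)}$, respectively. Both concern queries imposed on the data structure. A sampler receives no query and may generate a pattern together with the records that support it, as two-step procedures do. Hence these bounds do not transfer directly.

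Section 3.2 borrows cell sampling [12, 14] and the use of hypercontractivity [12]. Section 3.1 is similar in spirit to the approximation of high-entropy distributions by juntas in Chan et al. [6].

## 2. PRELIMINARIES

Logarithms are binary. A **dataset** consists of $m$ records, each a subset of a set $E$ of $n$ items. The **support count** $s(F)$ of a pattern $F\subseteq E$ is the number of records containing it. Given a function $\varphi:\mathbb N_0\to[0,\infty)$ that is not identically zero, the **target** $\pi$ is the distribution proportional to $\varphi(s(F))$. Only datasets of positive total weight are considered.

A **sampler** has two parts. The preprocessing maps a dataset to a memory of $S\ge2$ cells of $w$ bits. The **generator** is a randomized procedure that knows $m$ and $n$, adaptively **probes** cells, and returns a pattern. It keeps no state between calls, and we may assume that it probes no cell twice. The sampler has **error** $\varepsilon$ if, for every dataset and the memory built for it, the output is within total variation distance $\varepsilon$ of $\pi$.

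A **transcript** $\tau$ is a sequence of addresses with their contents, and a **run** is a pair $(\tau,F)$. Let $\kappa(\tau,F)$ be the probability that the generator, when answered according to $\tau$, makes exactly these probes and returns $F$. A run has probability $\kappa(\tau,F)$ if $\tau$ agrees with the memory, and probability zero otherwise. The function $\kappa$ does not depend on the dataset.

In our hard instances, the possible records are indexed by the points of a finite space with uniform measure $\operatorname{vol}$. The dataset consists of independent uniform points $x_1,\dots,x_m$. We write $[F]$ for the set of points whose record contains $F$. "With high probability" means with probability $1-o(1)$ over the dataset.

We use the following Chernoff bound. If $Y_j\in[0,\theta]$ are independent with total mean at most $\Lambda$, and $0<\delta\le1$, then

$$\mathbb P\Big[\sum_jY_j\ge(1+\delta)\Lambda+\theta v/\delta\Big]\le e^{-v}.\tag{1}$$

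It follows from Markov's inequality and $\mathbb E e^{\delta Y_j/\theta}\le e^{\delta(1+\delta)\mathbb EY_j/\theta}$.

**Lemma 1.** *Let $\varphi$ be polynomially bounded, and let $F,F'$ be independent uniform members of a pattern family. Suppose that $m\operatorname{vol}[F]$ has bounded moments of every order and tends to $\lambda>0$ in probability, and that $m\operatorname{vol}([F]\cap[F'])\to0$ in probability. Let $\pi$ be the target restricted to this family. Then, with high probability:*

1. *The average of $\varphi(s(F))$ over the family is within $o(1)$ of a positive constant.*
2. *The law of $s(F)$ under $\pi$ is within $o(1)$ of the law proportional to $\varphi(k)\lambda^k/k!$.*
3. *A given property that holds with probability $1-o(1)$, over the dataset and a uniform $F$, has $\pi$-probability $1-o(1)$.*

*Proof.* The pair $(s(F),s(F'))$ converges to two independent Poisson variables of mean $\lambda$. Hence the fraction $f_k$ of patterns with support $k$ converges to $e^{-\lambda}\lambda^k/k!$ in mean square. All moments of $s(F)$ are bounded, so $\varphi(s(F))$ is uniformly integrable. Therefore

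$$\mathbb E\sum_k\varphi(k)\,\big|f_k-e^{-\lambda}\lambda^k/k!\big|\to0,$$

and events of probability $o(1)$ contribute $o(1)$ to $\mathbb E\varphi(s(F))$. Markov's inequality gives all three claims. □

## 3. LOWER BOUNDS

Both proofs rest on one observation. A few memory cells can hold substantial information about only a few records. All other records support the generated pattern merely by chance.

### 3.1 Functions of the Support

On the datasets below, the number of chance supporters is Poisson distributed. We show that a generator can only add an asymptotically independent nonnegative number to it. This restriction singles out the tuple measures.

**Proposition 1.** *Let $\varphi$ be fixed and polynomially bounded. Let $m\to\infty$ through powers of two, with $n\ge\log^3m$ and $nw\le m^{1/4}$. Consider samplers for $\varphi$ with at most $t$ expected probes.*

*(a) If $\varphi$ is a tuple measure of degree $d$, the error is $o(1)$, and $nw=m^{o(1)}$, then $S^t\ge m^{d-o(1)}$.*

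*(b) If $\varphi$ is not a tuple measure, there is an $\varepsilon>0$ depending only on $\varphi$ such that, for large $m$, error at most $\varepsilon$ implies $S^t\ge2^{\varepsilon n}$.*

**The datasets.** Fix a power of two $\lambda\ge1$, write $m=\lambda2^h$, and let $q=\lfloor n/h\rfloor\ge h^2$. Identify $hq$ of the items with $\{1,\dots,h\}\times\{1,\dots,q\}$. The record of a point $x\in\{1,\dots,q\}^h$ is

$$D_x=E\setminus\{(k,x(k)):1\le k\le h\}.$$

Let $u$ be the uniform distribution on all patterns. If some records together omit $N$ distinct items, then a pattern $F\sim u$ is contained in all of them with probability $2^{-N}$.

It follows that $m\operatorname{vol}[F]$ has mean $\lambda$ and variance $\lambda^2((1+1/q)^h-1)=O(1/h)$. Its $j$-th moment is at most $\lambda^j(1+2^jj^2/q)^h=O(1)$. Also, $m\operatorname{vol}([F]\cap[F'])$ has mean $m4^{-h}$. Thus Lemma 1 applies. Call $F$ **regular** if $|m\operatorname{vol}[F]-\lambda|\le h^{-1/4}$. A uniform pattern is regular with probability $1-o(1)$.

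Put $Q=n/5000$ and $\theta=1/(nwh)$. For large $m$ we have $\theta\ge2^{-h/3}$. The next lemma says that a well-spread pattern distribution favors very few points.

**Lemma 2.** *Let $\mu\le2^{3Q}u$ be a measure on patterns of total mass at most one. For large $m$, the set $H=\{x:\mu\{F:x\in[F]\}>\theta\}$ has volume at most $m^{-2}$.*

*Proof.* Suppose not, and draw $k=\lfloor q/256\rfloor$ independent uniform points from $H$. By Jensen's inequality, the expected $\mu$-mass of the patterns supported by all of them is at least $\theta^k$. It is also at most $2^{3Q}\,\mathbb E2^{-N}$, where $N$ counts the items omitted by their records.

Given fewer than $k$ earlier points, a uniform point repeats an earlier value in at least $h/2$ coordinates with probability at most $2^h256^{-h/2}=2^{-3h}$. For a point from $H$, this probability is at most $m^22^{-3h}\le2^{-h/2}$. Otherwise the point adds at least $h/2$ to $N$. Hence $\mathbb E2^{-N}\le2^{(1-h/2)k}$.

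Combining the bounds gives $(h/6-1)k\le3Q$. The left side is $(1-o(1))n/1536$, which exceeds $3Q$. □

Call a transcript of length $r$ **short** if $r\log S\le Q$. There are at most $2^{nw}$ short transcripts, and at most $2^{Q+1}$ of them agree with any one memory. For a short $\tau$ with $\kappa(\tau)=\sum_F\kappa(\tau,F)>0$, define

$$\mu_\tau(F)=\min\{\kappa(\tau,F)/\kappa(\tau),\ 2^{3Q}u(F)\}$$

for regular $F$, and $\mu_\tau(F)=0$ otherwise. Let $H_\tau$ be the corresponding set from Lemma 2. Neither $\mu_\tau$ nor $H_\tau$ depends on the dataset. Finally, let

$$B_\tau=\{j:x_j\in H_\tau\},\qquad I(\tau,F)=|\{j\in B_\tau:x_j\in[F]\}| .$$

**Lemma 3.** *With high probability, uniformly over all short $\tau$ and all $z\in\{1/2,1/3,\dots,1/h\}$, we have $|B_\tau|\le nw$ and*

$$\sum_F\mu_\tau(F)z^{s(F)}=e^{-\lambda(1-z)}\sum_F\mu_\tau(F)z^{I(\tau,F)}+o(1).\tag{2}$$

*Proof.* By Lemma 2, $\mathbb P[|B_\tau|\ge nw]\le m^{-nw}$. A union bound gives the first claim.

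Fix $\tau$ and $z$, and condition on $B_\tau$ and its at most $nw$ points. The other $(1-o(1))m$ points are independent and uniform outside $H_\tau$. Each supports a given regular pattern with probability $(\lambda+o(1))/m$. So the conditional expectation of the left side of (2) is the right side.

Reveal these points one at a time. The increment of the Doob martingale at $x_j$ is $-(1-z)(g(x_j)-\mathbb Eg)$, where

$$g(x)=\sum_F\mu_\tau(F)\,c_F\,\mathbf 1[x\in[F]]$$

and the coefficients $c_F\in[0,1]$ are determined by the past. Outside $H_\tau$ we have $0\le g\le\theta$, and $\mathbb Eg\le2\lambda/m$. Thus the increments are bounded by $\theta$, and their conditional variances sum to at most $V=2\lambda\theta$.

Freedman's inequality [8] bounds the probability that such a martingale deviates by $\delta$ by $2\exp(-\delta^2/(2V+2\theta\delta))$. For $\delta=h^{-1/4}$ this is $\exp(-\Omega(nw\sqrt h))$. A union bound over the at most $h2^{nw}$ pairs $(\tau,z)$ finishes the proof. □

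*Proof of Proposition 1.* Consider any sequence of samplers with error $o(1)$ and $t\log S=o(n)$. For each of them, fix a dataset that satisfies Lemma 3, as well as Lemma 1 for the property "$F$ is regular and $\varphi(s(F))\le h$". We also require that any two of its points agree in at most $g_0=\lceil3h/\log h\rceil$ coordinates. This fails with probability at most $m^2(h/q)^{g_0}=o(1)$.

Let $P$ be the law of a run on this dataset. The target gives mass $1-o(1)$ to regular patterns with $\pi(F)\le h^2u(F)$. Scale down the probabilities of runs so that each such pattern has mass $\min\{P(F),\pi(F)\}$ and all other patterns have mass zero. Then discard the transcripts that are not short, which have mass at most $t\log S/Q$. Also discard the short transcripts with $P(\tau)<2^{-2Q}$, which have mass at most $2^{1-Q}$.

The resulting measure $P'$ has mass $1-o(1)$ and pattern marginal at most $h^2u$. Since $h^2\le2^Q$, all short $\tau$ satisfy

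$$P'(\tau,F)\le P(\tau)\mu_\tau(F)\le P(\tau,F).$$

Set $I=0$ on transcripts that are not short. Averaging (2) over $\tau$ now gives, for each fixed $z\in\{1/2,1/3,\dots\}$,

$$\mathbb E_Pz^{s(F)}=e^{-\lambda(1-z)}\,\mathbb E_Pz^{I}+o(1).\tag{3}$$

Define real numbers $a_j$ by the entire function

$$A(y)=e^{-y}\sum_k\varphi(k)\frac{y^k}{k!}=\sum_ja_j\frac{y^j}{j!}.$$

Then $\varphi(s)=\sum_ja_j\binom sj$. By Lemma 1, the left side of (3) tends to $e^{-\lambda(1-z)}A(\lambda z)/A(\lambda)$.

Pass to a subsequence on which $P[I=j]$ has a limit $p_j$ for every $j$. Then $\sum_jp_jz^j=A(\lambda z)/A(\lambda)$ at points that accumulate at zero. The two power series are therefore equal, and

$$p_j=\frac{a_j\lambda^j}{j!\,A(\lambda)}.\tag{4}$$

In particular, every $a_j$ is nonnegative. As $\varphi$ is polynomially bounded, only finitely many are positive, so $\varphi$ is a tuple measure. This proves (b): if no $\varepsilon$ worked, there would be a sequence of samplers with error $o(1)$ and $t\log S=o(n)$.

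For (a), suppose that $t\log_mS\le d-\delta$ along a subsequence, for a fixed $\delta>0$. Then $t\log S=o(n)$, so the analysis above applies. By (4), $p_d\to1$ as $\lambda\to\infty$. Choose $\lambda$ so that $p_d(d-\delta/2)>d-\delta$.

At most $2m^{d-\delta/2}$ transcripts of length $r$ with $r\log_mS\le d-\delta/2$ agree with the memory. For each of them, $B_\tau$ has at most $(nw)^d=m^{o(1)}$ subsets of size $d$. Any $d$ records jointly support a uniform pattern with probability at most $2^{-dh+d^2g_0}=m^{-d+o(1)}$. Hence the runs with such a transcript and $I\ge d$ have $P'$-mass at most $h^2m^{-\delta/2+o(1)}=o(1)$.

Consequently $r\log_mS>d-\delta/2$ with probability at least $p_d-o(1)$. This contradicts $t\log_mS\le d-\delta$. □

### 3.2 Squared Frequency

For squared frequency, Proposition 1 leaves open that two probes, or a hundred, suffice with linear memory. We now exclude this. The idea is that a generator must often locate two supporting records. It has to choose the address of the second record before reading that address, and yet the two records must be unusually similar. Its choice of addresses therefore reveals more about the data than the cells it has read can contain.

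**Proposition 2.** *Let $\gamma=1/4000$. Let $m=2^\ell$ with $\ell$ even and sufficiently large, let $n=5\ell$, and let $\ell\le w\le m^{\gamma/2}$.*

*(a) A sampler for squared frequency with error at most $m^{-1/10}$ and at most $t$ probes in the worst case, $1\le t\le\ell$, has $Sw\ge m^{1+\gamma/t}/\ell^3$.*

*(b) For every fixed integer $c\ge2$ there is an $\varepsilon>0$ with the following property. A sampler for $s(F)^c$ on the patterns of size $\ell$, with error at most $\varepsilon$ and at most $t$ expected probes, $1\le t\le\varepsilon\ell$, has $Sw\ge m^{1+\varepsilon/t}/\ell^3$.*

**The datasets.** We use a uniformly random table with $h=5\ell/2$ binary attributes. The record of $x\in\{0,1\}^h$ is $\{(k,x(k)):1\le k\le h\}$. Let $\mathcal L$ be the family of patterns that fix exactly $\ell$ attributes, each to one value. Let $u$ be uniform on $\mathcal L$, and let $\pi_{\mathcal L}$ be proportional to $s^c$ on $\mathcal L$. Each $[F]$ with $F\in\mathcal L$ is a subcube of volume $1/m$, and two independent ones intersect in expected volume $1/m^2$. So Lemma 1 applies with $\lambda=1$.

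Using the Hamming distance, define the **neighbors** of a point $y$ by

$$N(y)=\{x:|\operatorname{dist}(x,y)-0.3h|\le h^{2/3}\}.$$

Their volume is $\beta=2^{-(1-H_2(0.3)+o(1))h}$, where $H_2$ is the binary entropy and $1-H_2(0.3)=0.1187\ldots$

A **noisy copy** of $y$ keeps each coordinate with probability $0.4$ and redraws the others uniformly. It equals any given neighbor with probability $m^{\pm o(1)}/(\beta2^h)$. With probability at least $1/(h+1)$ it keeps exactly $\ell$ coordinates, and it is then a uniform point of a uniform subcube $[F]\ni y$. Consequently,

$$u\{F:x,y\in[F]\}\le\frac{m^{o(1)}}{\beta m^2}\qquad\text{for }x\in N(y).\tag{5}$$

We first show that a short list of records contains many neighbors of only very few points. Put $\eta=2^{-0.001h}$. For a set $J$ of record indices, let

$$Y(J)=\{y:|\{i\in J:x_i\in N(y)\}|\ge\eta\beta m\}.$$

**Lemma 4.** *With high probability, every $N(y)$ contains at most $3\beta m$ records, and every $J$ with $|J|\le2^{0.031h}\beta m$ satisfies $\operatorname{vol}Y(J)\le2^{-0.42h}$.*

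*Proof.* Let $k=2^{0.032h+1}$. There are $2^{O(hk)}$ sets of the form $N(y)\cap U$, where $U$ is a union of at most $k$ neighborhoods. By (1), with high probability each contains at most $2m\operatorname{vol}(N(y)\cap U)+O(hk)$ records. Note that $hk=o(\eta\beta m)$. Taking $U=N(y)$ gives the first claim.

Given $J$, repeatedly select a neighborhood that contains at least $\eta\beta m/2$ records of $J$ not yet covered. This stops after at most $k$ steps, with a union $U$ of volume at most $k\beta\le2^{-0.086h}$.

For $y\in Y(J)$, the set $N(y)\cap U$ contains at least $\eta\beta m/2$ records, so its volume is at least $\eta\beta/5$. A noisy copy of $y$ thus lies in $U$ with probability at least $\eta m^{-o(1)}$.

Let $T_\rho$ be the noise operator that keeps coordinates with probability $\rho$. Bonami's inequality [4, 11] states that $\|T_\rho f\|_b\le\|f\|_a$ whenever $1\le a<b$ and $\rho^2\le(a-1)/(b-1)$. With $\rho=0.4$, $a=5$, $b=26$, and $f=\mathbf 1_U$, it gives

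$$\operatorname{vol}Y(J)\le\eta^{-26}m^{o(1)}\operatorname{vol}(U)^{26/5}\le2^{(0.026-0.4472+o(1))h}.\qquad\square$$

Both parts of Proposition 2 follow from the next lemma. Put $\alpha_0=2^{-0.03h}$.

**Lemma 5.** *For every integer $c\ge2$ there is an $\varepsilon_0>0$ such that the following holds. Fix a generator with at most $t$ probes in the worst case, $1\le t\le\ell$, and suppose that $Sw\le m^{1+\gamma/t}/\ell^3$. With high probability, no memory makes it return a member of $\mathcal L$ with probability at least $\alpha_0$ and with conditional law within $\varepsilon_0$ of $\pi_{\mathcal L}$.*

*Proof.* We use Lemmas 1 and 4 and two further high-probability events, stated in Steps 3 and 5. None of these events refers to the memory. Fix a dataset for which they all hold, and suppose that a memory as in the statement exists. Let $\alpha\ge\alpha_0$ be the probability of an output in $\mathcal L$, and let $P$ be the law of a run conditioned on such an output.

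*Step 1: trimming.* The moments of a Poisson variable of mean one are log-convex, and its second and third moments are 2 and 5. So the limit law in Lemma 1 has mean at least $5/2$. Choose a constant $L$ such that the values up to $L$ contribute at least $2.45$ to this mean. Put $\varepsilon_0=1/(10L)$ and $C=L^c$.

Call $F\in\mathcal L$ **ordinary** if $s(F)\le L$ and any two of its supporting records are neighbors. For a fixed $F$, the expected number of pairs violating the second condition is $o(1)$. Hence that condition has $\pi_{\mathcal L}$-probability $1-o(1)$.

Scale $P$ down to a measure $P'$ whose pattern marginal is $\min\{P(F),\pi_{\mathcal L}(F)\}$ on ordinary patterns and zero elsewhere. Since $\mathbb E_us^c\ge\mathbb E_us=1$, this marginal is at most $Cu$. Together with (5), this gives for all $i\ne j$

$$\sum_{\tau,F}P'(\tau,F)s(F)\ge2.3,\qquad P'[x_j\in[F]]\le\frac Cm,\qquad P'[x_i,x_j\in[F]]\le\frac{m^{o(1)}}{\beta m^2}.\tag{6}$$

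*Step 2: a sketch of the memory.* Let $K=m^\gamma$. A cell is **popular** if it is probed with probability more than $K/m$, either unconditionally or under $P'$. There are at most $2tm/K$ popular cells. An unpopular cell $a$ **points to** record $j$ if

$$P'[a\text{ is probed and }x_j\in[F]]\ge\frac1{Km}.$$

A cell points to at most $LK^2$ records, and at most $CtK$ cells point to any one record.

Let $W$ contain all popular cells, and every other cell independently with probability $p=K^{-1/t}$. Independently, let $R$ contain each record index with probability $K^{-2}$. The **sketch** lists:

- the address, content, and popularity status of every cell in $W$;
- for every $i\in R$, the index $i$, the point $x_i$, and the addresses of the cells pointing to $i$.

We have $pSw\le m/\ell^3$, $w\le\sqrt K$, and $\log S=O(w)$. So, except with probability $\exp(-m^{\Omega(1)})$, the sketch has $O(m/\ell^3)$ bits. Call sketches of this length **small**. Over all datasets and memories, there are only $2^{O(m/\ell^3)}$ small sketches.

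For a transcript or a prefix $\sigma$ of one, let $\omega(\sigma)=0$ if it uses a cell outside $W$. Otherwise let $\omega(\sigma)=p^{-k}$, where $k$ is the number of its unpopular cells. Then $\omega\le K$ and $\mathbb E\omega=1$. Moreover, $\mathbb E[\omega(\sigma)\omega(\sigma')]$ is at most $K$, and it equals one if $\sigma$ and $\sigma'$ share no unpopular cell. From here on, $\mathbb E$ refers to the choice of $W$ and $R$.

*Step 3: two supporting records must be pointed to.* A sketch determines a measure $\nu(F)=\sum_\tau\kappa(\tau,F)\omega(\tau)$ on $\mathcal L$, where the sum is over the transcripts that agree with the sketch. Apply (1) and a union bound. With high probability, all small sketches and all $\theta'\in\{1,2^{-1},\dots,2^{-h}\}$ satisfy

$$\sum_j\min\big\{\nu\{F:x_j\in[F]\},\,\theta'\big\}\le1.1\,\nu(\mathcal L)+O(\theta'm/\ell^3).\tag{7}$$

Let $\xi_j$ be the sum of $P'(\tau,F)\omega(\tau)$ over the runs in which $x_j\in[F]$ but no probed cell points to $j$. Then $\xi_j\le\nu\{F:x_j\in[F]\}/\alpha$, and $\mathbb E\nu(\mathcal L)=\alpha$. Choose $\theta\in[\ell^2/m,2\ell^2/m)$ such that $\alpha\theta$ is a power of two. Using (7) with $\theta'=\alpha\theta$ gives

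$$\mathbb E\sum_j\min\{\xi_j,\theta\}\le1.1+o(1),$$

because sketches that are not small contribute at most $m\theta\exp(-m^{\Omega(1)})$.

Fix a run counted in $\xi_j$. None of its cells points to $j$, so the counted runs that share an unpopular cell with it have mass at most $t/(Km)$. Therefore

$$\mathbb E\xi_j^2\le(\mathbb E\xi_j)^2+\frac tm\,\mathbb E\xi_j=O(t/m^2).\tag{8}$$

Since $\xi\le\min\{\xi,\theta\}+\xi^2/\theta$, we obtain $\sum_j\mathbb E\xi_j\le1.1+o(1)$.

By (6), the number of supporting records that are pointed to by probed cells has $P'$-integral at least $1.2-o(1)$. This number never exceeds $L$. Hence the runs in which it is at least two have mass at least $1/(10L)$. Call these runs **good**.

*Step 4: the sketch reaches many second records.* In a good run, order the supporting records that are pointed to by the time of the first probe pointing to them, breaking ties by index. Let $i$ be the first and $j$ the second. Let $b$ be the first probed cell pointing to $j$, and let $\sigma$ be the transcript strictly before $b$. No cell of $\sigma$ points to $j$, while $b$ or a cell of $\sigma$ points to $i$.

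Let $g_j$ be the $P'$-mass of the good runs with second record $j$. We have $\sum_jg_j\ge1/(10L)$ and $g_j\le C/m$. So $\Omega(m)$ indices satisfy $g_j\ge1/(20Lm)$. Summing over the same runs, define

$$\zeta_j=\sum P'(\tau,F)\,\omega(\sigma)\,K^2\,\mathbf 1[i\in R].$$

Then $\mathbb E\zeta_j=g_j$. We bound the second moment as in (8), using (6) for pairs of runs with the same first record:

$$\mathbb E\zeta_j^2\le g_j^2+\frac tm\,g_j+K^3\frac{m^{o(1)}}{\beta m^2}\,g_j=O(t/m^2).$$

Call $j$ **exposed** if $\zeta_j\ge1/(40Lm)$. By the Paley–Zygmund inequality, each of the $\Omega(m)$ indices above is exposed with probability $\Omega(1/t)$. Since large sketches are exponentially rare, some small sketch has $\Omega(m/t)$ exposed records. Fix such a sketch.

*Step 5: the sketch predicts the exposed records.* For an unpopular cell $b$ and $i\in R$, let $\rho_b(i)$ be the unconditional probability of the following event: the generator probes $b$, all earlier probes lie in $W$, and $b$ or an earlier probed cell points to $i$. The sketch determines $\rho_b(i)$, because the content of $b$ is not needed. Put

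$$J_b=\Big\{i\in R:\rho_b(i)\ge\frac{\alpha_0}{K^5\beta m^2}\Big\}.$$

We have $\sum_i\rho_b(i)\le(K/m)\,tLK^2$. Hence $|J_b|\le tLK^8\beta m/\alpha_0\le2^{0.031h}\beta m$. The set $Y=\bigcup_bY(J_b)$ is determined by the sketch, and Lemma 4 gives

$$\operatorname{vol}Y\le S\,2^{-0.42h}\le2^{-0.01h}.$$

Let $j$ be exposed. The runs contributing to $\zeta_j$ have $P'$-mass $\Omega(1/(K^3m))$. At most $CtK$ cells point to $j$, so a single cell $b$ accounts for mass $\Omega(1/(tK^4m))$.

Split this mass according to the first record $i$, which is a neighbor of $x_j$. The share of $i$ is at most $\rho_b(i)/\alpha_0$. There are at most $3\beta m$ neighbors, so the indices outside $J_b$ contribute at most $3/(K^5m)$, which is negligible. By (6), each share is also at most $m^{o(1)}/(\beta m^2)$. Thus $J_b$ contains at least $m^{-o(1)}K^{-4}\beta m\ge\eta\beta m$ neighbors of $x_j$. This means that $x_j\in Y$.

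So $Y$ contains $\Omega(m/t)$ records, which is $\Omega(m/\ell)$. On the other hand, apply (1) and a union bound over small sketches. With high probability, every set $Y$ of volume at most $2^{-0.01h}$ that arises from a small sketch contains only $O(m/\ell^3)$ records. This is a contradiction. □

*Proof of Proposition 2.* (a) The total weight of all patterns is

$$\sum_Fs(F)^2=\sum_{i,j}2^{h-\operatorname{dist}(x_i,x_j)}.$$

The terms with $i=j$ sum to $m2^h$. The others have expected sum at most $m^2(3/2)^h=o(m2^h)$, because $2^{0.4}<4/3$. The family $\mathcal L$ has weight at least $\sum_{F\in\mathcal L}s(F)=m\binom h\ell$. With high probability, therefore,

$$\pi(\mathcal L)\ge\binom h\ell2^{-h-1}\ge2^{-0.0291h}.$$

The error is at most $m^{-1/10}=2^{-0.04h}$. So the output lies in $\mathcal L$ with probability at least $\alpha_0$, and its conditional law is within $o(1)$ of $\pi_{\mathcal L}$. Lemma 5 with $c=2$ gives the bound.

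(b) Patterns of size $\ell$ outside $\mathcal L$ have support zero, so the target is $\pi_{\mathcal L}$. Take $\varepsilon=\gamma\varepsilon_0/5$. Stop the generator if it attempts more than $t'=\lceil4t/\varepsilon_0\rceil$ probes, and return the empty pattern in that case. By Markov's inequality, the error is now at most $\varepsilon_0/2$. Hence the output lies in $\mathcal L$ with probability at least $1-\varepsilon_0/2$, and its conditional law is within $\varepsilon_0$ of $\pi_{\mathcal L}$. Since $t'\le\ell$ and $\gamma/t'\ge\varepsilon/t$, Lemma 5 gives the bound. □

In particular, in both settings, memory $m\log^{O(1)}m$ forces $t=\Omega(\log m/\log\log m)$.

## 4. SAMPLING ALGORITHMS

We now compare the lower bounds with what can be achieved. An alias table [16] samples one of $N$ weighted objects with one probe into $N$ cells, each holding two objects and a threshold.

### 4.1 Functions of the Support

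For a tuple measure of degree $d$, the construction of Boley et al. applies with only a change of weights. Draw a set $J$ of at most $d$ record indices with weight $a_{|J|}2^{|D_J|}$, where $D_J$ is the intersection of these records and $D_\emptyset=E$. Then return a uniform subset of $D_J$. A pattern $F$ receives weight $\sum_ja_j\binom{s(F)}j=\varphi(s(F))$. Storing the intersections in an alias table gives $t=1$ and $S=O(m^d)$.

For any other $\varphi$, an alias table of all patterns gives $t=1$ and $S=2^n$. In both cases, cells of $O(n)$ bits suffice for error $2^{-n}$. Thus, whenever such cells are allowed, Proposition 1(a) is tight up to a factor $m^{o(1)}$, and Proposition 1(b) is tight up to the constant in the exponent.

### 4.2 Discriminativity

The discriminativity of $F$ is the number of positive records containing $F$ times the number of negative records not containing it. Boley et al. use a quadratic table for this measure too. Here the table can be avoided.

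**Proposition 3.** *Discriminativity has an exact sampler with three probes in the worst case and $O(nm)$ cells of $O(n^4\log m)$ bits.*

The claim concerns memory and probes only. We do not claim faster preprocessing.

*Proof.* For a positive record $D$ and a negative record $D'$, let

$$g(D,D')=1-2^{-|D\setminus D'|},\qquad G_D=\sum_{D'}g(D,D').$$

Exactly $2^{|D|}g(D,D')$ subsets of $D$ are not contained in $D'$. As in [2], it suffices to draw $D$ with weight $2^{|D|}G_D$, draw $D'$ with probability $g(D,D')/G_D$, and return a uniform such subset.

Let $M_e$ be the list of negative records that omit item $e$. Nonzero values of $g$ are at least $1/2$, so $|M_e|\le2G_D$ for all $e\in D$. Say that $D$ has *scale* $k$ if $2^{k-1}\le G_D<2^k$. Then every $D'$ with $g(D,D')>0$ lies in the union $U_k$ of the lists of length at most $2^{k+1}$, and $|U_k|\le n2^{k+1}$.

For a large constant $C_0$, partition $U_k$ at random into

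$$b_k=\max\{1,\lfloor2^k/(C_0n^2\log m)\rfloor\}$$

blocks. By Chernoff bounds and a union bound, there are partitions with two properties. Every block has $O(n^3\log m)$ records. For every $D$ of scale $k$, the sum of $g(D,\cdot)$ over any block is at most $(1+\frac1{2n})G_D/b_k$.

Store each block in one cell, and store the lists $M_e$ as arrays. In the alias table for $D$, include $G_D$, the list lengths, and the required start addresses. This takes the stated space. Finally, put

$$g'(D,D')=g(D,D')-\frac{|D\setminus D'|}{2n},\qquad\text{so that}\qquad0\le g'\le\Big(1-\frac1{2n}\Big)g .$$

**Algorithm 1** Three-Probe Discriminativity Sampling

1. **draw** $D$ with weight $2^{|D|}G_D$, and let $k$ be its scale
2. **read** a uniform block of $U_k$ and select at most one of its records, choosing $D'$ with probability $b_kg'(D,D')/G_D$
3. **if** none was selected, draw $e\in D$ with weight $|M_e|$ and read a uniform $D'\in M_e$
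4. **return** a uniform subset of $D$ that is not contained in $D'$

The probabilities in step 2 sum to at most one in every block. Step 3, which uses the proposal distribution of Karp, Luby, and Madras [9], is reached with probability $\sum_{D'}|D\setminus D'|/(2nG_D)$. It chooses $D'$ with weight $|D\setminus D'|$. So the total probability of $D'$ is

$$\frac{g'(D,D')}{G_D}+\frac{|D\setminus D'|}{2nG_D}=\frac{g(D,D')}{G_D}.$$

Each of steps 1–3 uses at most one probe. □

## 5. CONCLUSION

In the parameter range of Proposition 1, a polynomially bounded function of the support has read-only samplers with polynomial memory, constantly many probes, and vanishing error exactly when it is a tuple measure. For these measures, the two-step table is essentially the smallest one-probe structure. For all others, constantly many probes require memory exponential in the number of items.

The results also separate the four measures of Boley et al. For $n=5\log m$ items and cells of polylogarithmic size, frequency, area, and discriminativity have exact samplers with near-linear memory and constantly many worst-case probes. Squared frequency does not.

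Two questions remain. We have not optimized $\gamma$, and the best memory exponent for squared frequency with $t\ge2$ probes is not determined. Also, Proposition 2(a) needs worst-case probe counts and polynomially small error. We do not know whether these two conditions can be dropped when the pattern size is unrestricted.

## 6. REFERENCES

[1] P. Afshani and J. M. Phillips. Independent range sampling, revisited again. In *Proc. SoCG*, 2019.

[2] M. Boley, C. Lucchese, D. Paurat, and T. Gärtner. Direct local pattern sampling by efficient two-step random procedures. In *Proc. KDD*, 2011.

[3] M. Boley, S. Moens, and T. Gärtner. Linear space direct pattern sampling using coupling from the past. In *Proc. KDD*, 2012.

[4] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20(2), 1970.

[5] K. Bringmann and K. G. Larsen. Succinct sampling from discrete distributions. In *Proc. STOC*, 2013.

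[6] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 63(4), 2016.

[7] L. Diop, C. T. Diop, A. Giacometti, D. Li, and A. Soulet. Sequential pattern sampling with norm constraints. In *Proc. ICDM*, 2018.

[8] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3(1), 1975.

[9] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 10(3), 1989.

[10] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. In *Proc. PODS*, 2016.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *Proc. FOCS*, 2010.

[13] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput.*, 40(3), 2011.

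[14] A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*, 33(3), 2004.

[15] E. Viola. New sampling lower bounds via the separator. In *Proc. CCC*, 2023.

[16] A. J. Walker. An efficient method for generating discrete random variables with general distributions. *ACM Trans. Math. Softw.*, 3(3), 1977.
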